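\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Laws of Large Numbers for summands\\ centred given a rounded previous sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akhmiarova and Veretennikov proved a weak Law of Large Numbers in which each summand is conditioned only on the sum of its predecessors. We determine how coarsely this sum may be rounded. Let a set $A$ of integers divide the line into cells, and let each summand be centred given the cell containing the previous sum. The weak law holds for all such Ces\`aro uniformly integrable sequences if and only if $A$ is infinite. For an infinite symmetric $A$ containing zero, the strong law holds for all such uniformly bounded sequences if and only if Brownian motion is almost surely negligible compared with its total local time on $A$. In particular, cells of length $o(x/\ln\ln\ln x)$ at distance $x$ from the origin guarantee the strong law. For cells of length at least $cx/\ln\ln\ln x$, with any $c>0$, we construct summands bounded by one for which it fails almost surely.

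\medskip\noindent
Keywords: law of large numbers; weak dependence; conditioning on the sum; rounding; local time; counterexample.
\end{abstract}

\section{Introduction}

Consider integrable random variables $\xi_1,\xi_2,\ldots$ with partial sums $S_n$, $S_0=0$. We speak of the weak Law of Large Numbers (LLN) when $S_n/n\to0$ in probability, and of the strong LLN when the convergence is almost sure.

Neither law requires joint independence. For pairwise independent summands see \cite{Etemadi,Chandra,AV2}, and for martingale differences see \cite{Chow}. The martingale property can itself be weakened to
\begin{equation}\label{exact}
\E(\xi_k\mid S_{k-1})=0,\qquad k\ge1 .
\end{equation}
This condition goes back at least to von Bahr and Esseen \cite{vBE}. Under it, Pinelis \cite{Pinelis} found sharp moment inequalities, and Hayes \cite{Hayes} proved an exponential inequality which gives the strong LLN for uniformly bounded summands. Akhmiarova and Veretennikov \cite[Theorem 2]{AV} obtained the weak LLN for Ces\`aro uniformly integrable summands satisfying (\ref{exact}) only asymptotically.

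In these results the previous sum is observed exactly. We ask how far they survive when it is rounded before conditioning. As far as we know, this question has not been studied. Suppose, for example, that only the sign and the binary order of magnitude of $S_{k-1}$ are retained. We show that the weak LLN remains true, whereas the strong LLN may fail almost surely, even if $|\xi_k|\le1$. To restore it one must retain a growing number of leading binary digits. The critical number is a four times iterated logarithm of $|S_{k-1}|$.

The examples rest on one observation. A trajectory which jumps back and forth across a rounding threshold goes nowhere, yet it contributes a drift towards the threshold in both adjacent cells. Such trajectories can conceal the real drift of others. The amount of oscillation needed at a threshold turns out to be governed by Brownian local time.

Section 2 contains the statements and Section 3 the proofs. The new results are Theorems 1--3 and Corollary 1. Known results, whether quoted for comparison or used as tools, are called propositions.

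\section{Main results}

\begin{definition}
A sequence $(\xi_k)$ is Ces\`aro uniformly integrable (Ces\`aro UI) if
$\sup_n n^{-1}\sum_{k=1}^n\E|\xi_k|1(|\xi_k|>M)\to0$ as $M\to\infty$.
\end{definition}

\begin{definition}
A grid is a nonempty set $A\subset\mathbb Z$; its points are called thresholds. Put $[y]_A=\sup\{a\in A:a\le y\}$, with $\sup\emptyset=-\infty$. The level sets of $[\,\cdot\,]_A$ are called cells. A sequence $(\xi_k)$ is $A$-centred if
$$
\E(\xi_k\mid [S_{k-1}]_A)=0,\qquad k\ge1 .
$$
\end{definition}

Equivalently, $\E\xi_k=0$ and $\E\xi_k1(S_{k-1}\ge a)=0$ for all $k\ge1$ and $a\in A$.

\subsection{Theorem \ref{t1}}

Our starting point is the following result.

\begin{proposition}[Akhmiarova and Veretennikov \cite{AV}]\label{pAV}
Let $(\xi_k)$ be Ces\`aro UI with $\E\xi_k=0$, and let $n^{-1}\sum_{k=1}^n\E|\E(\xi_k\mid S_{k-1})|\to0$. Then $S_n/n\to0$ in probability.
\end{proposition}

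Here the sum may be rounded to any infinite grid, however sparse, but to no finite one.

\begin{theorem}\label{t1}
1. Let $A$ be an infinite grid, let $(\xi_k)$ be Ces\`aro UI, and let
\begin{equation}\label{wd}
\delta_n:=\frac1n\sum_{k=1}^n\E\big|\E(\xi_k\mid[S_{k-1}]_A)\big|\to0 .
\end{equation}
Then $\E|S_n|/n\to0$.

2. Let $A$ be a finite grid with $m$ cells. For every $0<p<1/m$ there is an $A$-centred sequence with $|\xi_k|\le1$ and $\PP(|S_n|/n\to1)=p$. If the thresholds are at least $2$ apart, the constant $1/m$ is best possible: every $A$-centred sequence with $|\xi_k|\le1$ satisfies $\E|S_n|\le n/m+O(1)$.
\end{theorem}

By Jensen's inequality, part 1 contains Proposition \ref{pAV}.

\subsection{Theorem \ref{t2}}

When the sum is observed exactly, boundedness is enough for the strong law.

\begin{proposition}[Hayes \cite{Hayes}]
If (\ref{exact}) holds and $|\xi_k|\le1$, then $\PP(|S_n|>r)\le2e^2e^{-r^2/(2n)}$ for $r>0$. Consequently, $S_n/n\to0$ a.s.
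\end{proposition}

To describe the effect of rounding, let $W$ be a Brownian motion, started from $y$ under $\PP_y$ and from zero under $\PP$. Let $L^a_s$ be its local time (occupation density) at level $a$. Put
$$
\Lambda_s=\sum_{a\in A}L^a_s,\quad
\eta_t=\inf\{s:\Lambda_s>t\},\quad
\tau_x=\inf\{s:|W_s|\ge x\},\quad T_x=\Lambda_{\tau_x}.
$$

\begin{proposition}[It\^o and McKean \cite{IM}, Stone \cite{Stone}]\label{pX}
Let the grid $A$ be unbounded in both directions. Then $X_t=W_{\eta_t}$ is a Markov chain on $A$, started at the first threshold visited by $W$. It jumps from $a$ to each of the two neighbouring thresholds $b$ at rate $1/(2|b-a|)$. The time it spends at $a$ before $t$ equals $L^a_{\eta_t}$.
\end{proposition}

The next theorem is the main result. It imposes no regularity on the spacing of the thresholds.

\begin{theorem}\label{t2}
Let $A$ be an infinite grid with $A=-A$ and $0\in A$. The following are equivalent.
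\begin{enumerate}
\item[(i)] Every uniformly bounded $A$-centred sequence satisfies $S_n/n\to0$ a.s.
\item[(ii)] $W_s/\Lambda_s\to0$ a.s. as $s\to\infty$.
\item[(iii)] $\sum_{n\ge1}\PP(T_{2^n}\le K2^n)<\infty$ for every $K>0$.
\end{enumerate}
If they fail, then there are a constant $c>0$ and an $A$-centred sequence such that
\begin{equation}\label{bad}
|\xi_k|\le1\quad\text{for all }k,\qquad \limsup_{n\to\infty}|S_n|/n\ge c\quad\text{a.s.}
\end{equation}
\end{theorem}

By Theorem \ref{t1}, the sequence in (\ref{bad}) still satisfies $\E|S_n|/n\to0$.

\subsection{Theorem \ref{t3}}

The series in (iii) can be estimated by means of the first Ray--Knight theorem. We use its version for $|W|$, which follows from the usual one by deleting the negative excursions.

\begin{proposition}[Ray, Knight; see {\cite[Ch.~XI, \S2]{RY}}]\label{pRK}
Under $\PP$, the process $(L^a_{\tau_x}+L^{-a}_{\tau_x})_{0\le a\le x}$ has the law of $(|\beta_{x-a}|^2)_{0\le a\le x}$, where $\beta$ is a standard planar Brownian motion started from zero.
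\end{proposition}

\begin{theorem}\label{t3}
Let $A$ be as in Theorem \ref{t2}, with positive thresholds $a_1<a_2<\ldots$

1. If
$$
a_{j+1}-a_j=o\Big(\frac{a_j}{\ln\ln\ln a_j}\Big),\qquad j\to\infty,
$$
then every uniformly bounded $A$-centred sequence satisfies the strong LLN.

2. Put $w_n=\max_{0\le i<n}\#(A\cap[2^i,2^{i+1}))$. If $\liminf_n w_n/\ln\ln n<\infty$, then there is an $A$-centred sequence satisfying (\ref{bad}). In particular, this is so if for some $c_0>0$ and all large $j$
$$
a_{j+1}-a_j\ge \frac{c_0\,a_j}{\ln\ln\ln a_j}.
$$
\end{theorem}

For floating-point rounding with nondecreasing precision, the two parts cover all cases. Let $0\le b_i\le i$ be a nondecreasing sequence of integers. Divide each interval $[2^i,2^{i+1})$, $i\ge0$, into $2^{b_i}$ equal parts. Let $A$ consist of their endpoints, the negatives of these, and zero. Thus a sum of order $2^i$ is recorded with $b_i$ binary digits after the leading one. Since $w_n=2^{b_{n-1}}$, Theorem \ref{t3} gives the following.

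\begin{corollary}
For this grid, the strong LLN holds for all uniformly bounded $A$-centred sequences if and only if $b_i-\log_2\ln\ln i\to+\infty$.
\end{corollary}

\section{Proofs}

Throughout, $f'$ denotes the right derivative. If $f$ is continuous and affine on each cell, then $f'(y)$ depends only on $[y]_A$.

\subsection{Proof of Theorem \ref{t1}}

{\bf 1.} We use the telescoping method of \cite{AV}, with a piecewise linear test function in place of a smooth one. Fix $M$ and $N$. Choose thresholds $a_1,\ldots,a_N$ more than $2M$ apart and put $f(y)=N^{-1}\sum_i|y-a_i|$. Then $|f'|\le1$, and an interval of length $2M$ contains at most one $a_i$. Hence
$$
f(y+z)-f(y)\le f'(y)z+2|z|/N+2|z|1(|z|>M).
$$
Substitute $y=S_{k-1}$ and $z=\xi_k$, take expectations and sum. Since $|y|\le f(y)+f(0)$,
$$
\frac{\E|S_n|}n\le\frac{2f(0)}n+\delta_n+\frac2{Nn}\sum_{k=1}^n\E|\xi_k|+\frac2n\sum_{k=1}^n\E|\xi_k|1(|\xi_k|>M).
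$$
By Ces\`aro UI, the averages of $\E|\xi_k|$ are bounded. Let $n\to\infty$, and then $M,N\to\infty$. Part 1 follows.

\medskip\noindent
{\bf 2.} Let $A=\{a_1<\ldots<a_{m-1}\}$ and $p<p'<1/m$. Introduce $2m$ roles, each with a starting point. For every $i$ there are two \emph{oscillators}, starting at $a_i-\frac12$ and at $a_i+\frac12$. There are also two \emph{runners}, starting at $a_1-\frac12$ and at $a_{m-1}+\frac12$. For each role put mass $p'/2$ at its starting point. Put the remaining mass $1-mp'$ at a point chosen so that the resulting law $\nu$ has mean zero.

The law $\nu$ is a mixture of centred laws supported by at most two points. Draw such a support $\{u,v\}$ at random, and run a symmetric walk from zero with step size $\min(1,\operatorname{dist}(\cdot,\{u,v\}))$. This martingale stops in an a.s.\ finite time, with terminal law $\nu$. When it stops, assign a role, or none, according to the conditional distribution given the terminal point. For a large $n_0$, each role has been assigned by time $n_0$ with probability greater than $p/2$. Cancel assignments at random to make each of these probabilities exactly $p/2$.

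Up to time $n_0$, let $S$ be this martingale. Afterwards an oscillator jumps between the two points $a_i\pm\frac12$ at every step, the left runner makes steps $-1$, and the right runner makes steps $+1$. A trajectory with no role at time $n_0$ stands still. At each of these later steps, every cell carries mass $p/2$ moving by $+1$ and mass $p/2$ moving by $-1$. So the sequence is $A$-centred, and $\PP(|S_n|/n\to1)=p$.

\medskip\noindent
{\bf 3.} Suppose the thresholds are at least $2$ apart. Put
$$
f(y)=\sum_i|y-a_i|,\qquad \psi(y)=\min\big(\operatorname{dist}(y,A),\,2-\operatorname{dist}(y,A)\big).
$$
For $|z|\le1$ we have
$$
f(y+z)-f(y)-f'(y)z\le1+\psi(y+z)-\psi(y).
$$
Indeed, if $y$ and $y+z$ share a cell, the left side is zero, and $\psi$ is $1$-Lipschitz. Otherwise exactly one threshold separates them, the left side equals $2\psi(y+z)$, and $\psi(y)+\psi(y+z)=|z|\le1$. Summation gives $\E(f-\psi)(S_n)\le n+(f-\psi)(0)$. It remains to note that $(f-\psi)(y)-m|y|$ is bounded. \hfill QED

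\subsection{Proof of Theorem \ref{t2}}

Step 1 shows that (ii) and (iii) are equivalent. Steps 2--3 derive (i) from (iii). Steps 4--9 construct the sequence (\ref{bad}) when (iii) fails.

\medskip\noindent
{\bf 0.} The symmetry of $A$ and the strong Markov property at $\tau_{|y|}$ give
\begin{equation}\label{mono}
\PP_y(T_x\le t)\ge\PP(T_x\le t)
\end{equation}
for $|y|<x$; for $|y|\ge x$ this is trivial. We also use L\'evy's form of the Borel--Cantelli lemma: if $E_n\in\mathcal F_n$ and $\sum_n\PP(E_n\mid\mathcal F_{n-1})=\infty$ a.s., then a.s.\ infinitely many $E_n$ occur.

\medskip\noindent
{\bf 1.} Under (iii), $T_{2^n}/2^n\to\infty$ a.s. For $\tau_{2^n}\le s<\tau_{2^{n+1}}$ we have $|W_s|/\Lambda_s\le2^{n+1}/T_{2^n}$, which gives (ii).

Now let the series diverge for some $K$. Let $E_n$ be the event that $|W_s|\ge2^n$ for some $s\in[\eta_{K2^n},\eta_{K2^{n+1}}]$. By (\ref{mono}), its conditional probability given the past at time $\eta_{K2^n}$ is at least $\PP(T_{2^n}\le K2^n)$. Hence a.s.\ infinitely many $E_n$ occur, and $\limsup_s|W_s|/\Lambda_s\ge1/(2K)$.

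\medskip\noindent
{\bf 2.} Let $(\xi_k)$ be $A$-centred with $|\xi_k|\le B$. We show that there is $t_0=t_0(B)$ such that
\begin{equation}\label{cx}
\E f(S_n)\le\E f(X_{t_0n})\qquad\text{for every convex Lipschitz }f .
\end{equation}
The linear interpolant of $f$ at the thresholds dominates $f$ and agrees with it on $A$. So it suffices to treat the class $\mathcal C$ of convex Lipschitz functions which are affine on each cell.

For a Lipschitz function $f$ affine on each cell, let $c_a(f)$ be the jump of $f'$ at $a$, and put $P_tf(y)=\E_yf(X_t)$. By Proposition \ref{pX}, the generator of $X$ sends $f$ to $a\mapsto c_a(f)/2$. Dynkin's formula applies, because the jump rates are bounded and the expected total variation of $X$ on $[0,t]$ equals $t$. It gives
\begin{equation}\label{dyn}
P_tf(y)=f(y)+\frac12\sum_{a\in A}c_a(f)G_t(y,a),\qquad G_t(y,a):=\E_yL^a_{\eta_t}.
\end{equation}
Let $f\in\mathcal C$. The function $P_tf$ is affine between consecutive thresholds, by the strong Markov property at the first visit to $A$. It differs from $f$ by a bounded function, and the thresholds are integers, so it is Lipschitz. Also $P_sP_tf=P_{t+s}f\ge P_tf$ by (\ref{dyn}). Differentiation at $s=0$ gives $c_a(P_tf)\ge0$. Thus $P_t$ preserves $\mathcal C$.

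Enlarging the grid decreases $\eta_t$. Therefore $G_t(y,a)$ is at least its value for the grid $\mathbb Z$, for which the chain is a simple random walk $X^{\mathbb Z}$. Formula (\ref{dyn}) for that grid, with $f=|\cdot-a|$, yields
$$
G_t(y,a)\ge\E|X^{\mathbb Z}_t|-2|y-a| .
$$
So we can choose $t_0$ such that $G_{t_0}(y,a)\ge2B$ whenever $|y-a|\le B$. Then, for $f\in\mathcal C$ and $|z|\le B$,
$$
f(y+z)\le f(y)+f'(y)z+B\sum_{a:\,|a-y|\le B}c_a(f)\le P_{t_0}f(y)+f'(y)z .
$$
Since $\E f'(S_{k-1})\xi_k=0$, we get $\E f(S_k)\le\E P_{t_0}f(S_{k-1})$. Iteration proves (\ref{cx}).

\medskip\noindent
{\bf 3.} On $\{T_x>t\}$ we have $|X_t|<x$. Also $\E_{\pm x}|X_s|\le x+s$ by (\ref{dyn}), since $0\in A$. The strong Markov property at $\tau_x$ therefore gives
$$
\E(|X_t|-x)_+\le(x+t)\PP(T_x\le t).
$$
Fix an integer $R\ge1$ and apply (\ref{cx}) to $f(y)=(|y|-2^j)_+$. For $n\le R2^j$ we obtain
$$
\PP(|S_n|\ge2^{j+1})\le(1+Rt_0)\,\PP(T_{2^j}\le Rt_02^j).
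$$
Use this for $n=2^j,2\cdot2^j,\ldots,R2^j$. Under (iii), the Borel--Cantelli lemma and the bound $|\xi_k|\le B$ show that a.s.
$$
\max_{n\le R2^j}|S_n|\le(2+B)2^j\quad\text{for all large }j .
$$
Hence $\limsup_n|S_n|/n\le2(2+B)/R$ a.s. As $R$ is arbitrary, (i) follows.

\medskip\noindent
{\bf 4.} We turn to the example. Let $(Y_k)_{k\ge0}$ be an integer-valued process with increments $\Delta_k=Y_k-Y_{k-1}\in\{-1,0,1\}$. Call it \emph{balanced} if, for all $k\ge1$ and $a\in A$,
\begin{equation}\label{bal}
\E\Delta_k=0,\qquad 0\le\E\Delta_k\sgn(Y_{k-1}-a)\le\tfrac12\PP(Y_{k-1}=Y_k=a),
\end{equation}
where $\sgn0=0$. We show that a balanced process with $Y_0=0$ yields an $A$-centred sequence once small oscillations are added.

Put
$$
\theta_{k,a}=\frac{2\,\E\Delta_k\sgn(Y_{k-1}-a)}{\PP(Y_{k-1}=Y_k=a)}\in[0,1]\qquad(0/0:=0).
$$
On $\{Y_{k-1}=Y_k=a\}$, $a\in A$, let $F_k\in\{0,1\}$ be the outcome of an independent coin with success probability $\theta_{k,a}$. Elsewhere let $F_k=0$. Take a fair sign $\sigma_0$ independent of $(Y,F)$, and define
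$$
\sigma_k=(-1)^{F_k}\sigma_{k-1}\quad(k\ge1),\qquad S_{k+1}=Y_k+\sigma_k/4\quad(k\ge0).
$$
Then $\xi_1=\sigma_0/4$ and $\xi_{k+1}=\Delta_k-\sigma_{k-1}F_k/2$. Since $\Delta_kF_k=0$, all the summands are bounded by one. Each $\sigma_k$ is a fair sign independent of $(Y,F)$, so all the summands have mean zero. Furthermore, for $k\ge1$,
$$
\sgn(S_k-a)=\sgn(Y_{k-1}-a)+\sigma_{k-1}1(Y_{k-1}=a),
$$
and consequently
$$
\E\xi_{k+1}\sgn(S_k-a)=\E\Delta_k\sgn(Y_{k-1}-a)-\tfrac12\PP(F_k=1,\,Y_{k-1}=a)=0 .
$$
As $S_k\ne a$ for $k\ge1$, the sequence is $A$-centred.

\medskip\noindent
{\bf 5.} Let the series in (iii) diverge for an integer $K\ge1$, and put $C=16K+7$. In steps 6--9 we prove the following claim.

\smallskip
\emph{For all integers $x\ge2$ and $y$ there is a balanced process with $Y_0=y$ and}
\begin{equation}\label{block}
\PP(|Y_{Cx}|\ge x)\ge\tfrac14\big(\PP(T_x\le Kx)-1/x\big).
\end{equation}

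The claim implies (\ref{bad}). Run its processes one after another on time intervals of lengths $C2^n$, $n=1,2,\ldots$, taking $x=2^n$ and taking for $y$ the current position. Conditions (\ref{bal}) are linear in the law, so the whole process is balanced. The $n$th interval ends before time $C2^{n+1}$. By (\ref{block}) and L\'evy's lemma, a.s.\ $|Y|\ge2^n$ at the end of the $n$th interval for infinitely many $n$. Step 4 now gives (\ref{bad}) with $c=1/(2C)$.

\medskip\noindent
{\bf 6.} If $|y|\ge x$, take $Y$ constant. Otherwise put $A_x=(A\cap(-x,x))\cup\{-x,x\}$. From now on, neighbours are understood in $A_x$. They are at most $x$ apart, since $0\in A_x$.

We shall construct a real-valued path $\varphi$ with increments bounded by one, and set
$$
Y_k=\lfloor\varphi_k+U\rfloor,
$$
where $U$ is uniform on $[0,1)$ and independent of everything else. Then $\Delta_k\in\{-1,0,1\}$, and the average of $\Delta_k$ over $U$ is $\varphi_k-\varphi_{k-1}$. When $\varphi$ moves monotonically from one integer to another, so does $Y$.

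Suppose that $y$ lies strictly between two neighbours $a<b$. Choose a random target in $\{a,b\}$ with mean $y$, and let $\varphi$ go there at constant speed in $x$ steps. During this time $\E\Delta_k=0$, and $a<Y_{k-1}<b$ whenever $\Delta_k\ne0$. Hence all the expectations in (\ref{bal}) vanish. It therefore suffices to treat $y\in A_x$ with $|y|<x$, and to bring $Y$ to rest at $\pm x$ within $(C-1)x$ steps with the probability required in (\ref{block}).

\medskip\noindent
{\bf 7.} We first allow long jumps. Let $Z$ be the discrete-time chain on $A_x$, started at $y$ and absorbed at $\pm x$, which moves from $a$ to each neighbour $b$ with probability $1/(8|b-a|)$ and otherwise stays. Let $\zeta$ be its absorption time.

Apply Proposition \ref{pX} to the grid $A\cup\{\pm x\}$. It shows that, if the steps of $Z$ are made at the points of a Poisson process of rate $4$, the absorption time has the law of $T_x$ under $\PP_y$. Put $N=8Kx$. By Chebyshev's inequality, a Poisson variable with mean $4Kx$ exceeds $N$ with probability at most $1/x$. So (\ref{mono}) gives
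\begin{equation}\label{zeta}
\PP(\zeta\le N)\ge\PP(T_x\le Kx)-1/x .
\end{equation}

Let $D$ be the total length of the jumps of $Z$ directed towards zero. Let $h_j(a)$ be the probability of absorption within $j$ steps from $a$. The chain is symmetric and moves only to neighbours, so $h_j(a)$ is nondecreasing in $|a|$, as well as in $j$. For $a\ne0$, write $a^*$ for the neighbour of $a$ nearer to zero. By the Markov property,
\begin{align*}
\E D1(\zeta\le N)&=\frac18\sum_{k=1}^N\E\,h_{N-k}(Z_{k-1}^*)1(0<|Z_{k-1}|<x)\\
&\le\frac18\sum_{k=1}^N\E\,h_{N-k+1}(Z_{k-1})=Kx\,\PP(\zeta\le N).
\end{align*}
The total variation $V$ of $Z$ equals that of $|Z|$, so $V\le x+2D$. Markov's inequality now yields
\begin{equation}\label{var}
\PP\big(\zeta\le N,\ V\le(4K+1)x\big)\ge\tfrac12\PP(\zeta\le N).
\end{equation}

Next we insert pauses. A particle lies dormant at $y$ and wakes at a time $\Gamma$ independent of $Z$, where
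$$
\PP(\Gamma=j)=\gamma(1-\gamma)^{j-1},\quad j\ge1,\qquad\gamma=1/(2x).
$$
While awake, it performs one step of $Z$ per unit of time. After a jump of length $g$ at step $k$, it sleeps at its new position and wakes at time $k+2g$. At $\pm x$ it stays for ever. Its \emph{state} consists of its position and its status: dormant, awake, or asleep with a given time remaining.

The particle is absorbed by time $\Gamma+\zeta+2V$, and $\PP(\Gamma\le2x)\ge1/2$. By (\ref{zeta}) and (\ref{var}),
\begin{equation}\label{abs}
\PP\big(\text{it is at $\pm x$ at time }(16K+4)x\big)\ge\tfrac14\big(\PP(T_x\le Kx)-1/x\big).
\end{equation}
For $a\in A_x$ with $|a|<x$, let $p_k(a)$ be the probability that the particle is awake at $a$ at time $k$. Then $p_k(a)=\sum_{j=1}^k\gamma(1-\gamma)^{j-1}u_{k-j}(a)$, where $u$ denotes the same probabilities without the initial delay. Dropping the term $j=1$, we obtain
\begin{equation}\label{har}
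p_k(a)\ge\Big(1-\frac1{2x}\Big)p_{k-1}(a).
\end{equation}
This inequality is the purpose of the initial delay.

\medskip\noindent
{\bf 8.} We now construct a second particle, whose state has the same law at each fixed time, but which announces its jumps in advance. (Changing a joint law while preserving marginals is also the idea behind the comparison with martingales in \cite{Hayes}.)

The rules for dormancy, sleep and absorption are unchanged. A particle awake at $a$, $|a|<x$, is either unmarked or marked with a neighbour $b$. An unmarked particle does not jump. A particle marked with $b$ jumps to $b$ at the next step with probability $1/(2|b-a|)$, independently of its history. It loses the mark if it jumps and keeps it otherwise. New marks are assigned at each time $k$, after the jumps and awakenings of step $k$. We choose them inductively so that
\begin{enumerate}
\item[(a)] the state at time $k$ has the same law as in step 7;
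\item[(b)] for each neighbour $b$ of $a$, the probability of being awake at $a$ with mark $b$ at time $k$ is $p_k(a)/4$.
\end{enumerate}
Both properties hold for $k=0$. Assume them at time $k-1$. A jump from $a$ to $b$ at step $k$ then has probability
\begin{equation}\label{flux}
\frac{p_{k-1}(a)}{8|b-a|},
\end{equation}
exactly as in step 7. This proves (a) at time $k$. Before the new marks are assigned, the probability in (b) falls short of $p_k(a)/4$ by
$$
e_b=\frac14\Big(p_k(a)-\Big(1-\frac1{2|b-a|}\Big)p_{k-1}(a)\Big).
$$
By (\ref{har}) and $|b-a|\le x$, we have $e_b\ge0$. The probability of being awake at $a$ without a mark is $v=p_k(a)/2+\sum_be_b$. Give such a particle the mark $b$ with probability $e_b/v$, using independent randomness. This proves (b), and leaves unmarked mass $p_k(a)/2$. By (a), the second particle also satisfies (\ref{abs}).

\medskip\noindent
{\bf 9.} Finally, we replace each jump of the second particle by a gradual motion. Suppose it receives the mark $b$ at position $a$ and time $s$. Put $g=|b-a|$ and $q=1-1/(2g)$. The jump takes place at step $s+H$, where, given the history up to $s$, the variable $H$ has the law $\PP(H=h)=(1-q)q^{h-1}$, $h\ge1$.

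Define the integer $J\ge0$ by $2gJ<H\le2g(J+1)$. At the steps $s+2gJ+i$, $i=1,\ldots,2g$, let $\varphi$ make the increments
$$
(b-a)\,\frac{(1-q)q^{i-1}}{1-q^{2g}} .
$$
They add up to $b-a$, and each is at most $1/(2(1-e^{-1}))<1$ in absolute value. The motion begins after time $s$ and ends before the particle wakes at time $s+H+2g$. Thus different motions do not overlap. Outside them $\varphi$ is constant. By (\ref{abs}), with the required probability $Y$ is at rest at $\pm x$ by time $(16K+6)x=(C-1)x$.

It remains to verify (\ref{bal}). We have $\PP(J=j)=q^{2gj}(1-q^{2g})$. So, given the history up to $s$, the mean increment of this motion at step $s+h$ is $(b-a)(1-q)q^{h-1}$. This is also the mean increment of the jump it replaces. Let $\Delta_k^{a,b}$ equal $\Delta_k$ if step $k$ belongs to a motion from $a$ to $b$, and zero otherwise. Summing over $s$ and using (\ref{flux}), we get
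\begin{equation}\label{mean}
\E\Delta_k^{a,b}=\tfrac18\sgn(b-a)\,p_{k-1}(a).
\end{equation}
The two directions from each $a$ cancel, so $\E\Delta_k=0$.

Fix $a'\in A$. When $\Delta_k^{a,b}\ne0$, the point $Y_{k-1}$ lies between $a$ and $b$ and differs from $b$. If $a\ne a'$, it follows that $\sgn(Y_{k-1}-a')=\sgn(a-a')$ on this event. Hence the two directions from $a$ also cancel in $\E\Delta_k\sgn(Y_{k-1}-a')$. For $|a'|\ge x$ nothing else remains, and (\ref{bal}) holds. For $|a'|<x$ only the motions from $a'$ remain, and they satisfy
$$
0\le\Delta_k^{a',b}\sgn(Y_{k-1}-a')\le\Delta_k^{a',b}\sgn(b-a').
$$
By (\ref{mean}), therefore,
$$
0\le\E\Delta_k\sgn(Y_{k-1}-a')\le p_{k-1}(a')/4 .
$$
If the particle is awake and left unmarked at $a'$ at time $k-1$, then $Y_{k-1}=Y_k=a'$. This happens with probability $p_{k-1}(a')/2$. Hence (\ref{bal}) holds, and the claim of step 5 is proved. \hfill QED

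\subsection{Proof of Theorem \ref{t3}}

Let $x=2^n$. By Proposition \ref{pRK} and Brownian scaling, $T_x/x$ has the law of
$$
Q_n=\tfrac12|\beta_1|^2+\sum_{a\in A\cap(0,x)}|\beta_{1-a/x}|^2 .
$$
In view of Theorem \ref{t2}, we only have to test the series $\sum_n\PP(Q_n\le K)$.

\medskip\noindent
{\bf 1.} Assume the hypothesis of part 1. Fix an integer $K\ge1$ and put
$$
R=10K,\qquad h=\frac1{20R\ln\ln n},\qquad d=\Big\lfloor\frac1{4Rh}\Big\rfloor .
$$
For large $n$, all the cells meeting $[0,x]$ have length at most $hx$. Among the numbers $1-a/x$, $a\in A\cap(0,x)$, we can therefore choose $s_1<\ldots<s_{Rd}$ with $h\le s_j-s_{j-1}\le2h$, where $s_0=0$. In particular, $s_{Rd}\le1/2$.

Let $E$ be the event $\sum_j|\beta_{s_j}|^2\le K$. On $E$, the sum over some residue class of $j$ modulo $R$ is at most $K/R$. Each class contains $d$ times, spaced at least $Rh$ apart. A planar Gaussian vector $\chi$ with covariance $vI$ and any mean satisfies $\E e^{-\lambda|\chi|^2}\le(1+2\lambda v)^{-1}$. Take $\lambda=1/(2Rh)$, condition successively within a class, and apply Markov's inequality:
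$$
\PP(E)\le Re^{\lambda K/R}\,2^{-(d-1)}\le4R\exp\Big(-\frac1{Rh}\Big(\frac{\ln2}4-\frac1{20}\Big)\Big)\le\frac{4R}{\ln^2n}.
$$

\medskip\noindent
{\bf 2.} Since $a_{j+1}/a_j\to1$, the interval $(0,\sqrt x]$ contains at least $n$ thresholds for large $n$. If $Q_n\le K$, one of them satisfies $|\beta_{1-a/x}|^2\le K/n$. By Doob's inequality,
$$
\PP\Big(\sup_{s\le x^{-1/2}}|\beta_{1-s}-\beta_1|^2>K/n\Big)\le2n2^{-n/2}.
$$
Outside this exceptional event, $Q_n\le K$ implies both $E$ and $|\beta_1|^2\le4K/n$. The event $E$ is determined by $\beta$ on $[0,1/2]$. Given that part of the path, $\beta_1$ has a density bounded by $1/\pi$. Thus, for large $n$,
$$
\PP(Q_n\le K)\le\frac{16KR}{n\ln^2n}+2n2^{-n/2}.
$$
The series converges for every $K$, which proves part 1.

\medskip\noindent
{\bf 3.} Below, $C_0,C_1,\ldots$ are absolute constants. We show that for all $n\ge1$, $K>0$ and $w\ge\max(1,w_n)$,
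\begin{equation}\label{low}
\PP(Q_n\le K+1)\ge\frac{e^{-C_0w/K}}{12nw}.
\end{equation}
The process $\tilde\beta_s=\beta_{1-s}-\beta_1$, $0\le s\le1$, is a planar Brownian motion. Its bridge $\rho_s=\tilde\beta_s-s\tilde\beta_1$ is independent of $\beta_1$, and $\beta_{1-s}=(1-s)\beta_1+\rho_s$. There are at most $nw$ thresholds in $(0,x)$, so
\begin{equation}\label{split}
Q_n\le3nw|\beta_1|^2+2\sum_{a\in A\cap(0,x)}|\rho_{a/x}|^2 .
\end{equation}
The first term is at most one with probability $1-e^{-1/(6nw)}\ge1/(12nw)$.

For the second term we use the bound
$$
\PP\Big(\sup_{s\le1}|\beta_s|\le r\Big)\ge e^{-C_1/r^2},\qquad r>0 .
$$
For bounded $r$ this follows from the classical small ball estimate for each coordinate (see \cite{LS}), and for large $r$ from Doob's inequality. Given $\varepsilon>0$, consider the independent events
$$
\sup_{2^{-i-1}\le s\le2^{-i}}|\tilde\beta_s-\tilde\beta_{2^{-i-1}}|\le\varepsilon2^{-i/4},\qquad i\ge0 .
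$$
By scaling, they all occur with probability at least
$$
\prod_{i\ge0}\exp(-C_1\varepsilon^{-2}2^{-i/2})=e^{-C_2/\varepsilon^2}.
$$
In that case, summing a geometric series gives $|\rho_s|\le C_3\varepsilon2^{-i/4}$ for all $i\ge0$ and $s\le2^{-i}$. Each interval $[2^{-i-1},2^{-i})$ contains at most $w$ of the points $a/x$. Hence the second term in (\ref{split}) is at most $C_4w\varepsilon^2$. The choice $\varepsilon^2=K/(C_4w)$ and the independence of the two terms prove (\ref{low}).

\medskip\noindent
{\bf 4.} Suppose that $w_n\le M\ln\ln n$ for infinitely many $n$, and put $K=2C_0M$. For such a large $n$, apply (\ref{low}) to all indices $i\le n$ with the common value $w=M\ln\ln n$:
$$
\sum_{i=1}^n\PP(Q_i\le K+1)\ge\frac{(\ln n)^{-1/2}}{12M\ln\ln n}\sum_{i=1}^n\frac1i\ge\frac{\sqrt{\ln n}}{12M\ln\ln n}.
$$
The series diverges, and Theorem \ref{t2} supplies a sequence satisfying (\ref{bad}). Finally, the lower bound on $a_{j+1}-a_j$ in part 2 implies that $[2^i,2^{i+1})$ contains $O(\ln\ln i)$ thresholds, so that $w_n=O(\ln\ln n)$. \hfill QED

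\begin{thebibliography}{99}

\bibitem{AV} A.~T. Akhmiarova, A.~Yu. Veretennikov, On the Law of Large Numbers for non-identically distributed weakly dependent summands (in Russian), arXiv preprint, May 2024.

\bibitem{AV2} A. Akhmiarova, A. Veretennikov, On strong law of large numbers for pairwise independent random variables, arXiv:2211.04435.

\bibitem{vBE} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965), 299--303.

\bibitem{Chandra} T.~K. Chandra, Uniform integrability in the Ces\`aro sense and the weak law of large numbers, Sankhy\=a Ser. A 51 (1989), 309--317.

\bibitem{Chow} Y.~S. Chow, On the $L_p$-convergence for $n^{-1/p}S_n$, $0<p<2$, Ann. Math. Statist. 42 (1971), 393--394.

\bibitem{Etemadi} N. Etemadi, An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete 55 (1981), 119--122.

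\bibitem{Hayes} T.~P. Hayes, A large-deviation inequality for vector-valued martingales, manuscript, 2005.

\bibitem{IM} K. It\^o, H.~P. McKean, Diffusion Processes and their Sample Paths, Springer, 1965.

\bibitem{LS} W.~V. Li, Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, Handbook of Statistics 19, North-Holland, 2001, 533--597.

\bibitem{Pinelis} I. Pinelis, Best possible bounds of the von Bahr--Esseen type, Ann. Funct. Anal. 6 (2015), no.~4, 1--29; arXiv:1008.5350.

\bibitem{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.

\bibitem{Stone} C. Stone, Limit theorems for random walks, birth and death processes, and diffusion processes, Illinois J. Math. 7 (1963), 638--660.

\end{thebibliography}

\end{document}
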